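\documentclass[abstract=true]{scrartcl}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{enumitem}
\usepackage{booktabs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Col}{Col}
\newcommand{\vek}[1]{\mathbf{#1}}
\newcommand{\dv}[1]{\llbracket #1\rrbracket}

\begin{document}

\title{Nearly linear unit refutation complete encodings of DNNF theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
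\maketitle

\begin{abstract}
We study the length of conjunctive normal form (CNF) encodings of a function
given by a decomposable negation normal form (DNNF). Ku\v{c}era and Savick\'y
showed that every DNNF has a unit refutation complete encoding and a
propagation complete encoding of polynomial size. We determine the best
exponent of the length for both. Every DNNF with $e$ edges, smooth or not, can
be converted in polynomial time into a unit refutation complete 3-CNF encoding
of length $O(e\log^2 e)$. The construction also applies to weakly decomposable
circuits and, with an additional term linear in the total size of the domains,
to variables with finite domains. For propagation completeness the exponent is
two. Length $O(e^2)$ suffices for every boolean DNNF, and for every
$\varepsilon>0$ there are non-smooth DNNFs for which even an encoding
implementing only domain consistency needs length $e^{2-\varepsilon}$.
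\end{abstract}

\section{Introduction}

Decomposable negation normal forms (DNNFs)~\cite{D99} are one of the central
languages of knowledge compilation~\cite{DM02}. They include ordered decision
diagrams and the circuits produced by the common top-down compilers, and their
consistency with a partial assignment can be tested in linear time. When a
constraint compiled into a DNNF is a part of an instance for a SAT solver, the
circuit has to be translated into a formula in conjunctive normal form (CNF),
usually with auxiliary variables. The translation should be short and it should
let the solver recover, by unit propagation, the inferences that were easy in
the circuit.

Following~\cite{AGMES16}, one distinguishes four levels of propagation strength
of an encoding.
\begin{itemize}
\item It \emph{implements consistency} if unit propagation refutes every
inconsistent partial assignment of the main variables.
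\item It \emph{implements domain consistency} if, in addition, unit propagation
derives all implied literals on the main variables from every consistent
partial assignment of these variables.
\item It is \emph{unit refutation complete} (URC,~\cite{V94}) if the first
requirement holds for the main and the auxiliary variables together.
\item It is \emph{propagation complete} (PC,~\cite{BM12}) if both requirements
hold for the main and the auxiliary variables together.
\end{itemize}
The last two levels take into account that a solver also branches on auxiliary
variables.

An encoding of linear length implementing consistency is easy to obtain for any
DNNF. For smooth DNNFs, linear length suffices also for domain
consistency~\cite{QW07,BJKW08,GS12,AGMES16}. Ab\'{\i}o et al.~\cite{AGMES16}
gave a PC encoding of decision diagrams. Ku\v{c}era and Savick\'y~\cite{KS22}
then proved that every DNNF, also over finite domains, can be converted in
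polynomial time into a URC encoding and into a PC encoding. They first make the
circuit smooth, which can multiply its size by the number $n$ of the variables.
Then they cover the part of the circuit above each variable by separators and
put a cardinality constraint on each separator. Their bound on the total size
of the separators is $nwh+1$, where $w$ and $h$ are the width and the height of
the smooth circuit, so it is cubic in the worst case. In~\cite{KS21}, they
extended the method to circuits whose leaves are themselves encodings. The
preprint version of that paper formulates the at-most-one constraints on
separators also for circuits that are not smooth, but it still needs a cover
for every variable. Almost linear smoothing is known for structured
circuits~\cite{SVBA19}, but that method does not apply to general DNNFs.

In this paper, we show that unit refutation completeness costs only a
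polylogarithmic factor. Every DNNF with $e$ edges has a URC encoding of length
$O(e\log^2 e)$ which can be found in polynomial time. No smoothness,
structuredness, determinism, or bound on the height is assumed. Even
decomposability can be relaxed to weak decomposability~\cite{ACGKS18}, which
gives a strictly more succinct language~\cite{IK24}. For finite domains, the
total size of the domains is added to the bound. We also show that the PC part
of the theorem of Ku\v{c}era and Savick\'y cannot be improved in this way.
Quadratic length is sufficient for a PC encoding of any DNNF, and there are
non-smooth DNNFs for which length $e^{2-\varepsilon}$ is necessary already for
domain consistency. The lower bound counts occurrences of literals, not
clauses.

Our URC encoding differs from that of~\cite{KS22} in two respects. First, a
vertex with value $1$ need not be connected to the root. It is enough that it
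does not interfere with the rest of the model. Second, interference is not
tested for each variable separately. We group the vertices into logarithmically
many layers by the sizes of their scopes. If two scopes in a layer have a large
intersection, then they share a variable from a sparse hitting set, and only
these variables get constraints similar to separators. If the intersection is
small, then one of logarithmically many colourings tells the two scopes apart.
All pairs told apart by the same colouring are handled together by two copies
of the circuit.

Several tools come from elsewhere. Compressing binary clauses by means of
bicliques and rectifier networks is a known technique~\cite{R06,S25,PSH26}. The
colourings resemble the random cover of sparse set disjointness~\cite{R90}, and
the hitting sets are found by the greedy algorithm of~\cite{C79}. The lower
bound uses the monotone nature of unit propagation, as in~\cite{BKNW09}, and a
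counting argument in the style of the bounds for boolean sums,
see~\cite{JS13}. Matrices that are much easier for rectifier networks than
their complements were constructed by Sergeev~\cite{S14}. Decomposability
forces us to use a matrix whose ones are \emph{partitioned} into few
rectangles. We obtain it from a separation due to G\"o\"os~\cite{G15} by the
lifting method of~\cite{GLMWZ16} and by sampling.

Section~\ref{sec:definitions} fixes the terminology. Section~\ref{sec:main}
states the results, defines conflicts between parts of the circuit, and
describes the URC encoding. The key property of the conflicts is proved in
Section~\ref{sec:selections}. Section~\ref{sec:cover} constructs the hitting
sets and the colourings, and Section~\ref{sec:networks} expresses the conflicts
by few binary clauses. The proof of the main result is completed in
Section~\ref{sec:urc}. Section~\ref{sec:pc} contains both bounds for PC
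encodings and Section~\ref{sec:conclusion} lists open problems.

\section{Definitions}
\label{sec:definitions}

\subsection{Encodings and Their Propagation Strength}

The \emph{length} $\|\varphi\|$ of a CNF formula $\varphi$ is the sum of the
sizes of its clauses. A \emph{partial assignment} is a set of literals without
a complementary pair. We identify it with the conjunction of its literals. Unit
propagation derives a literal $l$ from a clause $l\vee l_1\vee\dots\vee l_t$
and the literals $\neg l_1,\dots,\neg l_t$, and it derives $\bot$ from two
complementary literals. We write $\varphi\wedge\alpha\vdash_1 l$ if $l$ can be
derived from $\varphi$ and $\alpha$ in this way.

A formula $\varphi(\vek{x},\vek{y})$ is an \emph{encoding} of a boolean
function $f(\vek{x})$ if
$f(\vek{x})\equiv(\exists\vek{y})\varphi(\vek{x},\vek{y})$. The variables
$\vek{x}$ are \emph{main} and the variables $\vek{y}$ are \emph{auxiliary}. The
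formula is \emph{URC} if $\varphi\wedge\alpha\models\bot$ implies
$\varphi\wedge\alpha\vdash_1\bot$ for every partial assignment $\alpha$ of
$\vek{x}\cup\vek{y}$. It is \emph{PC} if $\varphi\wedge\alpha\models l$ implies
$\varphi\wedge\alpha\vdash_1 l$ or $\varphi\wedge\alpha\vdash_1\bot$ for every
such $\alpha$ and every literal $l$. It \emph{implements domain consistency} if
the latter implication holds whenever $\alpha$ and $l$ use only main variables.

A partial assignment $\alpha$ is \emph{closed} for $\varphi$ if it contains
every literal that unit propagation derives from $\varphi\wedge\alpha$. Passing
to the closure gives the following reformulations. The formula $\varphi$ is URC
if and only if $\varphi\wedge\alpha$ is satisfiable for every closed $\alpha$.
It is PC if and only if $\varphi\wedge\alpha\wedge l$ is satisfiable for every
closed $\alpha$ and every literal $l$ with $\neg l\notin\alpha$.

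More generally, let $f(\vek{x})$ be a constraint in which each variable $x$ has
a non-empty finite domain $\dom(x)$, and let $d=\sum_{x\in\vek{x}}|\dom(x)|$.
In the \emph{direct encoding}, the main variables are the \emph{domain
variables} $\dv{x=a}$ for $a\in\dom(x)$. An assignment of $\vek{x}$ is
represented by making exactly one domain variable of each $x$ true. An encoding
of $f$ is an encoding of the boolean function whose models are the
representations of the models of $f$. We use the \emph{ladder
encoding}~\cite{GN04} of the exactly-one constraint. It has linear length, its
clauses have at most three literals, and it is PC, see~\cite{KS22}.

\subsection{Decomposable and Weakly Decomposable Circuits}

A \emph{multivalued NNF} $D$ is a directed acyclic graph without parallel
edges, with vertices $V$, edges $E$, and a root $\rho$ from which every vertex
is reachable. Inner vertices are labelled with $\wedge$ or $\vee$ and the edges
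lead from a gate to its inputs. The leaves are labelled with pairwise different
unary constraints $x=a$. As usual, we assume that constants have been
eliminated. The circuit represents a constraint $f(\vek{x})$ in the obvious
way. We write $s=|V|$ and $e=|E|$, and we assume $e\ge2$. Note that $s\le e+1$.
A boolean NNF is the special case in which $x=1$ and $x=0$ stand for the
literals $x$ and $\neg x$.

Every vertex is considered reachable from itself. The \emph{scope} $\var(v)$ is
the set of the variables in the leaves reachable from $v$. Two vertices $u$ and
$v$, possibly equal, \emph{clash} if there are a variable $x$ and values
$a\ne b$ such that a leaf $x=a$ is reachable from $u$ and a leaf $x=b$ is
reachable from $v$.

\begin{definition}
The circuit $D$ is \emph{decomposable} (a multivalued DNNF) if different
successors of a $\wedge$-vertex always have disjoint scopes. It is \emph{weakly
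decomposable} if different successors of a $\wedge$-vertex never clash. It is
\emph{smooth} if all successors of each $\vee$-vertex have the same scope.
\end{definition}

A decomposable circuit is weakly decomposable. For boolean variables, weak
decomposability is the notion introduced in~\cite{ACGKS18}. Replacing gates by
binary trees of gates preserves both kinds of decomposability and at most
doubles $e$. In the constructions of encodings, we therefore assume that every
inner vertex has one or two successors.

\section{Conflicts and the Main Result}
\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
A weakly decomposable multivalued NNF with $e$ edges, in particular any
multivalued DNNF with $e$ edges, can be converted in deterministic polynomial
time into a URC encoding of the represented constraint. The encoding uses the
direct encoding of the variables, its clauses have at most three literals, and
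its length is $O(e\log^2e+d)$. For a boolean circuit, the variables $\vek{x}$
themselves can be the main variables, and then the length is $O(e\log^2 e)$.
\end{theorem}

Up to the factor $\log^2e$, this is the length of the plain encoding that
implements only consistency. The situation for PC encodings is different.

\begin{theorem}\label{thm:pc}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A multivalued DNNF with $e$ edges can be converted in polynomial time
into a PC encoding of length $O((e+d)^2)$. For a boolean DNNF with $\vek{x}$ as
the main variables, the length is $O(e^2)$.
\item For every $\varepsilon>0$, there are boolean DNNFs with an arbitrarily
large number $e$ of edges such that every encoding of the represented function
that implements domain consistency, and hence every PC encoding, has length at
least $e^{2-\varepsilon}$.
\end{enumerate}
\end{theorem}

Part (a) is a variant of the construction of~\cite{KS22} and we include it to
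show that the exponent in part (b) is the right one. Since smooth DNNFs have
encodings of linear length implementing domain consistency, part (b) also shows
that Theorem~\ref{thm:main} cannot be proved by smoothing the circuit first.

From here to the end of Section~\ref{sec:urc}, $D$ is a weakly decomposable
multivalued NNF. For a vertex $v$, let $\mix(v)$ be the set of the variables
that occur with at least two different values in the leaves reachable from $v$.
This set will take the role of the scope. We use the following facts without
further reference.

\begin{lemma}\label{lem:mix}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $u$ is reachable from $v$, then $\mix(u)\subseteq\mix(v)$ and every
vertex that clashes with $u$ clashes with $v$.
\item If $\mix(u)\cap\mix(v)\neq\emptyset$, then $u$ and $v$ clash. A vertex
$v$ clashes with itself if and only if $\mix(v)\ne\emptyset$.
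\item If $v$ is a $\wedge$-vertex and $x\in\mix(v)$, then $x\in\mix(u)$ for
some successor $u$ of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow directly from the definitions. For (iii), take leaves
$x=a$ and $x=b$ with $a\ne b$, each reachable from a successor of $v$. These
two successors clash, so they are equal by weak decomposability.
\end{proof}

Order the vertices by non-increasing $|\mix(v)|$, breaking ties by a
topological order, and denote this linear order by $<$. Then $p<u$ for every
edge $(p,u)$ and $\rho$ is the least vertex. An edge $(p,u)$ \emph{jumps over}
a vertex $v$ if $p<v<u$. The \emph{layers} of $D$ are the sets
\[
V_k=\{v: 2^k\le|\mix(v)|<2^{k+1}\}\quad(0\le k\le\log_2s),
\qquad V_*=\{v:\mix(v)=\emptyset\}.
\]
They partition $V$ into intervals of $<$. The layer $V_*$ comes last and
contains all leaves. We also put
\[
W_k=\{v:|\mix(v)|<2^{k+1}\},\qquad
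E_k=\{(p,u)\in E: p\notin W_k,\ u\in W_k\}.
\]
Thus $W_k$ consists of $V_k$ and all later layers, and $E_k$ is the set of the
edges entering $W_k$.

A pair $(v,w)\in V_k\times W_k$ is \emph{close} if
$|\mix(v)\cap\mix(w)|\ge2^{k-1}$, and it is \emph{distant} otherwise. A
\emph{colouring} for the layer $V_k$ is a pair $(R,B)$ of sets of variables. It
colours some of the vertices and edges as follows.
\begin{itemize}
\item A vertex $v\in V_k$ is \emph{red} if $\mix(v)$ meets $R$ and is disjoint
from $B$.
\item A vertex $w\in V_k$ is \emph{blue} if $\mix(w)$ meets $B$ and is disjoint
from $R$.
\item An edge $(p,w)\in E_k$ is \emph{blue} if $\mix(w)$ is disjoint from $R$.
\end{itemize}
The colouring \emph{separates} a pair $(v,w)\in V_k\times W_k$ if $v$ is red,
$\mix(w)\cap R=\emptyset$, and, in the case $w\in V_k$, the vertex $w$ is blue.

\begin{definition}
A \emph{layer cover} consists of a set of variables $Z_k$ and a collection of
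colourings $\mathcal{C}_k$ for every $k$, such that
\begin{itemize}
\item $Z_k$ meets $\mix(v)\cap\mix(w)$ for every close pair
$(v,w)\in V_k\times W_k$,
\item every distant pair in $V_k\times W_k$ is separated by a colouring from
$\mathcal{C}_k$.
\end{itemize}
\end{definition}

The vertices and the edges of $D$ are together called \emph{items}. We put
$\head(v)=v$ for a vertex and $\head((p,u))=u$ for an edge.

\begin{definition}\label{def:conflict}
Given a layer cover, the following unordered pairs of items are in
\emph{conflict}.
\begin{enumerate}[label=(K\arabic*)]
\item Two different edges leaving the same $\vee$-vertex.
\item Two clashing vertices of $V_*$.
\item A red vertex $v$ and a blue item $g$ of the same colouring from some
$\mathcal{C}_k$, provided that $v$ clashes with $\head(g)$.
\item A vertex $v\in V_k$ and an edge $(p,u)$ with $p<v$, provided that for
some $x\in Z_k\cap\mix(v)$ either
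\begin{enumerate}[label=(\alph*)]
\item $x\in\mix(u)$ and $v<u$, or
\item $p$ is a $\vee$-vertex of $V_k$ and $x\in\mix(p)\setminus\mix(u)$.
\end{enumerate}
\end{enumerate}
A set of items is \emph{conflict-free} if no two of its elements are in
conflict.
\end{definition}

No item is in conflict with itself. There can be quadratically many conflicts,
so we represent them by paths in a graph. Every item is used as a boolean
variable.

\begin{definition}
A \emph{conflict network} is a directed acyclic graph whose nodes are the
items, the negations of the items, and some new boolean variables, and which
has the following properties. No arc enters an item and no arc leaves a negated
item. Items $g$ and $g'$ are in conflict if and only if there is a path from
$g$ to $\neg g'$ or from $g'$ to $\neg g$.
\end{definition}

The encoding for Theorem~\ref{thm:main} is constructed in three steps.
\begin{enumerate}[label=(\alph*)]
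\item Find a small layer cover (Proposition~\ref{prop:cover}).
\item Build a small conflict network for it (Proposition~\ref{prop:network}).
\item Output the formula $\psi$ consisting of the clauses in
Table~\ref{tab:clauses}.
\end{enumerate}
For a boolean circuit, we write $x$ and $\neg x$ in place of $\dv{x=1}$ and
$\dv{x=0}$ and we omit the group N6.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
group & clause & condition\\
\midrule
N1 & $\rho$ & \\
N2 & $v\to\bigvee\{g: g\text{ leaves }v\}$ & $v$ is a $\vee$-vertex\\
N3 & $v\to g$ & the edge $g$ leaves a $\wedge$-vertex $v$\\
N4 & $g\to p$, \ $g\to u$ & $g=(p,u)$ is an edge\\
N5 & $v\to\dv{x=a}$ & $v$ is a leaf labelled $x=a$\\
N6 & ladder encoding on $\{\dv{x=a}:a\in\dom(x)\}$ & $x\in\vek{x}$\\
N7 & $l\to l'$ & $(l,l')$ is an arc of the network\\
\bottomrule
\end{tabular}
\caption{Clauses of the encoding $\psi$.}\label{tab:clauses}
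\end{table}

The groups N1--N6 form the usual encoding implementing consistency, written
with variables for the edges. In contrast to~\cite{AGMES16,KS22}, no clause
requires a true vertex to have a true predecessor.

\begin{example}
Let $\rho=v\vee w$, where $v=(x_1\wedge x_2)\vee(\neg x_1\wedge\neg x_2)$ and
$w=(x_1\wedge\neg x_2)\vee(\neg x_1\wedge x_2)$. This is the core of an example
from~\cite{KS22}. The partial assignment $v\wedge w$ is inconsistent with
N1--N6, but unit propagation in these clauses does not refute it. We have
$V_1=\{\rho,v,w\}$, and we may assume $v<w$. The pair $(v,w)$ is close, so
$Z_1$ contains $x_1$ or $x_2$. Both successors of $v$ belong to $V_*$. Hence
both edges leaving $v$ are in conflict with $w$ by (K4b). The clauses N7 derive
the negations of these edges from $w$, and then N2 derives $\neg v$.
\end{example}

\section{Selections and Their Conflicts}
\label{sec:selections}

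Throughout this section, we fix a layer cover.

\begin{definition}
A \emph{selection} is a subgraph $M$ of $D$ that contains the root, all edges
leaving its $\wedge$-vertices, and exactly one edge leaving each of its
$\vee$-vertices. A \emph{source} of $M$ is a vertex of $M$ that is not entered
by any edge of $M$. A \emph{certificate} is a selection whose only source is
$\rho$.
\end{definition}

We identify a selection with the set of its items. For decomposable circuits,
certificates are the minimal satisfying subtrees of~\cite{KS22}. An assignment
of $\vek{x}$ satisfies $D$ if and only if it satisfies all leaves of some
certificate. Indeed, such a certificate is obtained by descending from the root
through the gates that evaluate to $1$, and the converse follows by induction
from the leaves.

In the proof of unit refutation completeness, the sources of a selection will
be vertices that are already true in a partial assignment. Unit propagation
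removes the items in conflict with them, but it has no control over conflicts
between the items that we add later. The next proposition says that such
conflicts cannot arise.

\begin{proposition}\label{prop:sources}
Let $M$ be a selection in which no source is in conflict with an item of $M$.
Then $M$ is conflict-free.
\end{proposition}

In the following three claims, $M$ satisfies the assumption of the proposition.

\begin{claim}\label{claim:source}
If $v$ is a source of $M$ and $w<v$ is a vertex of $M$ in the same layer, then
$v$ and $w$ do not clash.
\end{claim}

\begin{proof}
Assume that they clash. We find an item of $M$ in conflict with $v$. If the
layer is $V_*$, then $w$ is such an item by (K2). If the layer is $V_k$ and
$(v,w)$ is distant, then some colouring makes $v$ red and $w$ blue, and (K3)
applies.

If $(v,w)$ is close, take $x\in Z_k\cap\mix(v)\cap\mix(w)$. Let $p$ be the
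greatest vertex of $M$ with $w\le p<v$ and $x\in\mix(p)$. Then $p\in V_k$, and
in particular $p$ is not a leaf. If $p$ is a $\vee$-vertex, let $(p,u)$ be the
edge of $M$ leaving it. If $p$ is a $\wedge$-vertex, let $(p,u)$ be an edge
with $x\in\mix(u)$. This edge belongs to $M$ as well. If $x\notin\mix(u)$, then
$p$ is a $\vee$-vertex and $(p,u)$ is in conflict with $v$ by (K4b). Otherwise
$u\ge v$ by the choice of $p$, and $u\ne v$ because $v$ is a source. So $(p,u)$
is in conflict with $v$ by (K4a).
\end{proof}

\begin{claim}\label{claim:jump}
No edge $(p,u)$ of $M$ jumps over a vertex of $M$ that clashes with $u$.
\end{claim}

\begin{proof}
Take a counterexample in which the vertex $v$ that is jumped over is the least
possible. Thus $p<v<u$, and $v$ clashes with both $u$ and $p$.

First assume that $M$ contains an edge $(p',v)$. Then $p'$ clashes with $u$. If
$p<p'$, then $(p,u)$ jumps over $p'$. If $p'<p$, then $(p',v)$ jumps over $p$.
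In both cases we get a counterexample with a vertex less than $v$. If $p=p'$,
then two edges of $M$ leave $p$. Hence $p$ is a $\wedge$-vertex with two
different clashing successors, which contradicts weak decomposability.

It follows that $v$ is a source. If $v\in V_*$, then $u\in V_*$ and $v$ is in
conflict with $u$ by (K2). So let $v\in V_k$, which implies $u\in W_k$. By
Claim~\ref{claim:source}, we have $p\notin V_k$. Since $p<v$, this gives
$p\notin W_k$ and $(p,u)\in E_k$. If the pair $(v,u)$ is distant, then a
colouring that separates it makes $v$ red and the edge $(p,u)$ blue, so they
are in conflict by (K3). If the pair is close, then they are in conflict by
(K4a). Every case contradicts the assumption on $M$.
\end{proof}

\begin{claim}\label{claim:path}
If $w<v$ are clashing vertices of $M$ in the same layer, then $M$ contains a
path from $w$ to $v$.
\end{claim}

\begin{proof}
Let $P$ be a path in $M$ from a source $\sigma$ to $v$. Every vertex of $P$
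clashes with $w$. If $w<\sigma$, then $\sigma$ lies in the layer of $w$ and
$v$, contrary to Claim~\ref{claim:source}. Hence $\sigma\le w<v$. By
Claim~\ref{claim:jump}, no edge of $P$ jumps over $w$, so $P$ passes through
$w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sources}]
We exclude each type of conflict between two items of $M$. The type (K1) is
excluded by the definition of a selection.

(K2) If $w<v$ are clashing vertices of $M\cap V_*$, then $v$ is reachable from
$w$ by Claim~\ref{claim:path}. So $w$ clashes with itself, although
$\mix(w)=\emptyset$.

(K3) Let $v\in V_k$ be red and let $g$ be blue in a colouring $(R,B)$. Assume
that both are in $M$ and that $v$ clashes with $w=\head(g)$. Note that
$w\in M\cap W_k$. The set $R$ meets $\mix(v)$ but not $\mix(w)$, so $v$ is not
reachable from $w$. In particular $w\ne v$. If $w<v$, then $w\in V_k$ and we
contradict Claim~\ref{claim:path}. Hence $v<w$. If $g$ is an edge, then
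$g\in E_k$ jumps over $v$, contrary to Claim~\ref{claim:jump}. If $g$ is a
vertex, then $w\in V_k$ and Claim~\ref{claim:path} gives
$\mix(w)\subseteq\mix(v)$. This is impossible, since $B$ meets $\mix(w)$ but
not $\mix(v)$.

(K4) In case (a), the edge $(p,u)$ jumps over $v$ and $x\in\mix(u)\cap\mix(v)$,
which contradicts Claim~\ref{claim:jump}. In case (b), the vertices $p<v$ of
$V_k$ clash, so $M$ contains a path from $p$ to $v$. Since $p$ is a
$\vee$-vertex, the path starts with $(p,u)$. Thus
$x\in\mix(v)\subseteq\mix(u)$, a contradiction.
\end{proof}

In particular, the conflicts do not remove any model of the constraint.

\begin{corollary}\label{cor:certificates}
Every certificate is conflict-free.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:sources}, it suffices to check that $\rho$ is not in
conflict with any item. If $\rho\in V_*$, then no two vertices clash. Let
$\rho\in V_k$, so that $E_k=\emptyset$. Since $\mix(\rho)$ contains $\mix(v)$
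for every $v$, there is no blue vertex if $\rho$ is red and there is no red
vertex if $\rho$ is blue. Finally, (K4) would require a vertex less than
$\rho$.
\end{proof}

\section{Constructing a Layer Cover}
\label{sec:cover}

The cost of including a variable $x$ in $Z_k$ will be measured by
\[
c_k(x)=|\{v\in V_k:x\in\mix(v)\}|+|\{(p,u)\in E:u\in W_k,\ x\in\mix(u)\}|.
\]

\begin{proposition}\label{prop:cover}
One can construct in deterministic polynomial time a layer cover such that
$|\mathcal{C}_k|=O(\log e)$ for every $k$ and
\[
\sum_k\sum_{x\in Z_k}c_k(x)=O(e\log e).
\]
\end{proposition}

\begin{proof}
Let $\Gamma_k=\sum_{x\in\vek{x}}c_k(x)$ and consider the sum
$\sum_k2^{-k}\Gamma_k$. A vertex $v\in V_k$ contributes $2^{-k}|\mix(v)|<2$ to
it. An edge $(p,u)$ contributes $2^{-k}|\mix(u)|$ for every $k$ with
$|\mix(u)|<2^{k+1}$. These contributions form a geometric sequence with ratio
$1/2$ whose first term is less than $2$. Hence
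\begin{equation}\label{eq:geometric}
\sum_k2^{-k}\Gamma_k\le2s+4e.
\end{equation}

We construct $Z_k$ greedily. Say that $x$ \emph{hits} a pair $(v,w)$ if
$x\in\mix(v)\cap\mix(w)$. Assume that $t\ge1$ close pairs in $V_k\times W_k$
have not been hit so far, and let $t_x$ be the number of those among them that
are hit by $x$. Since $\sum_xt_x\ge2^{k-1}t$, there is a variable $x$ with
$t_x>0$ and
\[
c_k(x)\le2^{1-k}\,\Gamma_k\cdot\frac{t_x}{t}.
\]
We add it to $Z_k$ and repeat. We start with at most $s^2$ pairs and each step
decreases $t$ by $t_x$. So the sum of the fractions $t_x/t$ over all steps is
at most $\sum_{j=1}^{s^2}1/j\le1+2\ln s$. Together with~\eqref{eq:geometric},
this proves the bound on the total cost.

To construct $\mathcal{C}_k$, put each variable into $R$ with probability
$2^{-k-2}$ and into $B$ with the same probability, all choices being
independent. Let $(v,w)\in V_k\times W_k$ be distant. Since
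$|\mix(w)|<2^{k+1}$, the set $R$ is disjoint from $\mix(w)$ with probability at
least $1/2$. Since $|\mix(v)\setminus\mix(w)|>2^{k-1}$, the set $R$ meets this
difference with probability at least $1-\exp(-1/8)>1/9$. These two events are
independent. In the same way, $B$ is disjoint from $\mix(v)$ with probability
at least $1/2$ and, if $w\in V_k$, it independently meets
$\mix(w)\setminus\mix(v)$ with probability at least $1/9$. The pair is
therefore separated with probability at least $1/324$.

The probability that a given pair is separated can be computed exactly in
polynomial time, also after some of the random choices have been fixed. By the
method of conditional expectations, we can thus find a colouring that separates
at least a $1/324$ fraction of any given set of distant pairs. After
$O(\log s)$ repetitions, all distant pairs are separated.
\end{proof}

\section{Embedding the Conflicts in an Encoding}
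\label{sec:networks}

\subsection{A Small Conflict Network}

\begin{lemma}\label{lem:clash}
For any sets of items $F$ and $F'$, one can construct an acyclic graph with
$O(e)$ arcs that has a path from $g\in F$ to $\neg g'$, where $g'\in F'$, if
and only if $\head(g)$ clashes with $\head(g')$. No arc enters an item, no arc
leaves a negated item, and all other nodes are new.
\end{lemma}

\begin{proof}
Take two new nodes $v^{\downarrow}$ and $v^{\uparrow}$ for every vertex $v$.
For every edge $(p,u)$ of $D$, add the arcs $p^{\downarrow}\to u^{\downarrow}$
and $u^{\uparrow}\to p^{\uparrow}$. Add $g\to\head(g)^{\downarrow}$ for
$g\in F$ and $\head(g')^{\uparrow}\to\neg g'$ for $g'\in F'$.

Let $\ell_1,\dots,\ell_t$ be the leaves on a variable $x$. Add a directed path
on new nodes $z_2,\dots,z_t$, together with the arcs
$\ell_{j-1}^{\downarrow}\to z_j$ and $z_j\to\ell_j^{\uparrow}$ for
$j=2,\dots,t$. This connects $\ell_i^{\downarrow}$ to $\ell_j^{\uparrow}$
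exactly when $i<j$. Add a second such gadget for the reversed order of the
leaves, and do the same for every variable. Now $u^{\downarrow}$ is connected
to $v^{\uparrow}$ if and only if $u$ and $v$ clash.
\end{proof}

\begin{proposition}\label{prop:network}
For the layer cover from Proposition~\ref{prop:cover}, a conflict network with
$O(e\log^2e)$ arcs can be constructed in polynomial time.
\end{proposition}

\begin{proof}
The network is a union of parts that share only items and negated items. These
nodes are never inner nodes of a path, so every path stays within one part.

Each of the $O(e)$ conflicts (K1) is represented by a single arc. For (K2), we
apply Lemma~\ref{lem:clash} with $F=F'=V_*$. For (K3), we apply it once for
each colouring, with $F$ the set of the red vertices and $F'$ the set of the
blue items. There are $O(\log e)$ layers and $O(\log e)$ colourings for each,
so these parts have $O(e\log^2e)$ arcs.

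For (K4), fix $k$ and $x\in Z_k$, and let $U=\{v\in V_k:x\in\mix(v)\}$. An edge
that satisfies (K4a) with $x$ and some $v\in U$ is counted in the second term
of $c_k(x)$. An edge that satisfies (K4b) with $x$ leaves a vertex of $U$.
Hence at most $2c_k(x)$ edges are involved. For each of them, the vertices with
which it is in conflict because of $x$ form an interval of $U$ in the order
$<$. Build a balanced binary tree whose leaves are the elements of $U$ in this
order, whose inner nodes are new, and whose arcs are directed towards its root.
Every interval is the union of the leaf sets of $O(\log s)$ subtrees. For each
involved edge $g$, add an arc to $\neg g$ from the root of each subtree used
for its interval. This part has $O(c_k(x)\log s)$ arcs. The sum over all $k$
and $x\in Z_k$ is $O(e\log^2e)$ by Proposition~\ref{prop:cover}.
\end{proof}

\subsection{Partial Assignments of the Network Variables}

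Replacing a subformula of a URC formula by an encoding with new variables can
destroy the URC property. Ku\v{c}era and Savick\'y~\cite{KS22} give an example
and prove that suitable encodings of the at-most-one constraint are safe. The
following lemma plays the same role for conflict networks.

\begin{lemma}\label{lem:embed}
Let $\nu$ be the conjunction of the clauses N7 and let $\alpha$ be closed for
$\nu$.
\begin{enumerate}[label=(\roman*)]
\item If an item $g\in\alpha$ is in conflict with $g'$, then
$\neg g'\in\alpha$.
\item Let $M$ be a conflict-free set of items that contains every item
$g\in\alpha$ and no item $g$ with $\neg g\in\alpha$. Then $\nu\wedge\alpha$ has
a model in which the true items are exactly the elements of $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
If there is a path from a node $l$ to a node $l'$, then $l\in\alpha$ implies
$l'\in\alpha$, and $\neg l'\in\alpha$ implies $\neg l\in\alpha$. This proves
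(i).

For (ii), let $Q$ consist of $M$ and of the new variables that occur positively
in $\alpha$. No element of $Q$ has its negation in $\alpha$. Make a new
variable true if and only if it is reachable from $Q$. A new variable
$z\in\alpha$ is then true. If $\neg z\in\alpha$, then every node from which $z$
is reachable has its negation in $\alpha$, so $z$ is false. Thus the assignment
satisfies $\alpha$.

Consider an arc $(l,l')$ with $l$ true. Then $l'$ is reachable from $Q$, so it
is true if it is a new variable. Otherwise $l'=\neg g'$ for an item $g'$. If
$l'$ is reachable from an item of $M$, then $g'$ is in conflict with this item.
If it is reachable from a new variable in $\alpha$, then $\neg g'\in\alpha$. In
both cases $g'\notin M$, so $l'$ is true.
\end{proof}

\section{The URC Encoding}
\label{sec:urc}

\begin{proposition}\label{prop:encoding}
The formula $\psi$ is an encoding of the constraint represented by $D$.
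\end{proposition}

\begin{proof}
In a model of $\psi$, the main variables represent an assignment of $\vek{x}$
by N6. By N1--N4, the true items contain a certificate, and by N5 the
assignment satisfies its leaves. So it satisfies $D$.

Conversely, let an assignment satisfy $D$ and let $T$ be a certificate whose
leaves it satisfies. Setting exactly the items of $T$ to $1$ satisfies N1--N5.
The clauses N6 can be satisfied by their auxiliary variables. The empty
assignment is closed for the clauses N7, so these can be satisfied by
Corollary~\ref{cor:certificates} and Lemma~\ref{lem:embed}(ii).
\end{proof}

Given a closed partial assignment $\alpha$, call an item $g$ \emph{positive} if
$g\in\alpha$, and \emph{live} if $\neg g\notin\alpha$. The clauses N1--N5 have
the following consequences.
\begin{itemize}
\item The root is positive, and so are the ends of a positive edge.
\item At least one edge leaving a live $\vee$-vertex is live, all edges leaving
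a live $\wedge$-vertex are live, and the ends of a live edge are live.
\item If a leaf $x=a$ is live, then $\neg\dv{x=a}\notin\alpha$.
\end{itemize}

\begin{proposition}\label{prop:urc}
The formula $\psi$ is URC.
\end{proposition}

\begin{proof}
Let $\alpha$ be closed for $\psi$. We construct a model of $\psi\wedge\alpha$.
For every live $\vee$-vertex, choose one live edge leaving it. Let $M$ be the
subgraph reachable from the positive vertices along the chosen edges and the
edges leaving $\wedge$-vertices. Then $M$ is a selection, all its items are
live, and all its sources are positive.

The selection $M$ contains every positive item. This is clear for vertices. A
positive edge leaves a positive vertex. If this is a $\vee$-vertex, then no
other edge leaving it is live by (K1) and Lemma~\ref{lem:embed}(i), so the
positive edge has been chosen.

By Lemma~\ref{lem:embed}(i), a positive item is not in conflict with any live
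item. Hence $M$ satisfies the assumption of Proposition~\ref{prop:sources} and
it is conflict-free. Set exactly the items of $M$ to $1$. This agrees with
$\alpha$ and satisfies N1--N4. By Lemma~\ref{lem:embed}(ii), the new variables
of the network can be set in agreement with $\alpha$ so that N7 is satisfied.

It remains to treat N5 and N6, which can be done for each variable $x$
separately. By (K2), the selection $M$ contains at most one leaf on $x$. If it
contains a leaf $x=a$, then $\neg\dv{x=a}\notin\alpha$. The ladder encoding for
$x$ is PC and $\alpha$ is closed for it, so it has a model that agrees with
$\alpha$ and satisfies $\dv{x=a}$. If $M$ contains no leaf on $x$, take any
model of the ladder encoding that agrees with $\alpha$. In the boolean variant,
set $x$ according to the leaf if there is one, and in agreement with $\alpha$
otherwise. The resulting assignment satisfies $\psi\wedge\alpha$.
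\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The formula $\psi$ is a URC encoding by Propositions~\ref{prop:encoding}
and~\ref{prop:urc}. Since a vertex has at most two successors, every clause has
at most three literals. The groups N1--N5 have length $O(e)$ and the group N6
has length $O(d)$. By Propositions~\ref{prop:cover} and~\ref{prop:network}, the
group N7 has length $O(e\log^2e)$ and it can be constructed in polynomial time.
\end{proof}

\section{The Length of PC Encodings}
\label{sec:pc}

\subsection{A Quadratic Upper Bound}

We follow the idea of the separators from~\cite{KS22}. One separator for each
item is sufficient, and the edges at which a variable disappears from the scope
can take the place of the gates added by smoothing.

\begin{proof}[Proof of Theorem~\ref{thm:pc}(a)]
Let $D$ be decomposable and let $<$ be a topological order of its vertices. An
edge $(p,u)$ \emph{drops} $x$ if $p$ is a $\vee$-vertex and
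$x\in\var(p)\setminus\var(u)$. Let $x\in\var(\rho)$ and let $T$ be a
certificate. By decomposability, the vertices of $T$ with $x$ in their scope
form a single path starting at the root. This path ends either in a leaf on $x$
or in a vertex whose edge in $T$ drops $x$.

For every vertex $v$, choose $x\in\var(v)$ and let $S(v)$ consist of
\begin{itemize}
\item the vertex $v$ and the edges $(p,u)$ with $x\in\var(u)$ that jump over
$v$,
\item the edges $(p,u)$ with $p<v$ that drop $x$, and the leaves on $x$ that
are less than $v$.
\end{itemize}
The path above passes through $v$, jumps over $v$, or ends before $v$. So every
certificate contains exactly one element of $S(v)$. For an edge $g$ leaving
$p$, obtain $S(g)$ from $S(p)$ by replacing $p$ with $g$ if $p$ is a
$\wedge$-vertex, and with all edges leaving $p$ if $p$ is a $\vee$-vertex.
Again $g\in S(g)$ and every certificate contains exactly one element of $S(g)$.

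The encoding consists of N1--N5 and of the following clauses.
\begin{enumerate}[label=(P\arabic*)]
\item $u\to\bigvee\{g:g\text{ enters }u\}$ for every vertex $u\ne\rho$.
\item $\bigvee S(g)$ and $\neg g\vee\neg g'$ for every item $g$ and every
$g'\in S(g)\setminus\{g\}$.
\item All prime implicates of the exactly-one constraint on the domain
variables of each $x$. These are omitted in the boolean variant.
\item For $x\in\var(\rho)$ and $a\in\dom(x)$, the clause by which $\dv{x=a}$
implies the disjunction of the edges that drop $x$ and of the leaf $x=a$, if it
exists.
\end{enumerate}
The length is $O((e+d)^2)$, and $O(e^2)$ in the boolean variant. A certificate
together with an assignment of $\vek{x}$ satisfying its leaves gives a model.
Conversely, the main variables in any model represent a model of $D$, as in
Proposition~\ref{prop:encoding}. So the formula is an encoding.

Let $\alpha$ be closed. Call a value $a$ of $x$ \emph{available} if
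$\neg\dv{x=a}\notin\alpha$. Every variable has an available value. If
$\dv{x=a}\in\alpha$, then $a$ is the only one, and otherwise a value different
from $a$ is available. Every live item belongs to a certificate of live items.
To obtain it, ascend to the root along live edges using (P1) and N4, and extend
this path downwards by live edges. Any certificate $T$ of live items contains
every positive item $g$, since the other elements of $S(g)$ are not live.
Moreover, $T$ has at most one leaf on each variable and the values in its
leaves are available. Thus $T$, together with any available values of the
variables not occurring in its leaves, gives a model that agrees with $\alpha$.

Let $l$ be a literal with $\neg l\notin\alpha$. We choose the model so that it
satisfies $l$. If $l$ is an item, take $T$ containing it. If $l=\neg g$ for an
item $g$, then the clause $\bigvee S(g)$ shows that another element of $S(g)$
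is live, and we take $T$ containing that element. Let $l=\dv{x=a}$. If
$x\notin\var(\rho)$, then any $T$ can be used. Otherwise (P4) gives a live item
which is the leaf $x=a$ or an edge dropping $x$. A certificate containing this
item has no leaf on $x$ with a different value, so we can set $x=a$. Finally,
if $l=\neg\dv{x=a}$, apply the previous case to an available value different
from $a$.
\end{proof}

\subsection{A Matrix with a Hard Complement}

A DNF is \emph{unambiguous} if every assignment satisfies at most one of its
terms. The \emph{width} of a DNF or a CNF is the maximum number of literals in
a term or a clause. We use the following consequence of a theorem of
G\"o\"os~\cite{G15}. It follows also from the nearly quadratic separation
in~\cite[Theorem~1]{BBGJK21}.

\begin{theorem}[\cite{G15}]\label{thm:goos}
For every $C$, there are $k\ge1$ and a boolean function that has an unambiguous
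DNF of width at most $k$ and whose every CNF has width at least $Ck$.
\end{theorem}

A \emph{rectangle} in a matrix is a product $X\times Y$ of a set of rows and a
set of columns. It is a \emph{zero rectangle} if all its entries are $0$.

\begin{lemma}\label{lem:matrix}
For every $\delta>0$, there are arbitrarily large $N$, an integer
$r\le N^\delta$, an $N\times N$ boolean matrix $A$, and a set $H$ of at least
$N^2/4$ zero entries of $A$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The ones of $A$ can be partitioned into at most $r$ rectangles.
\item The entries of $H$ in any zero rectangle can be covered by fewer than $r$
rows and columns in total.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be a function of $m$ variables from Theorem~\ref{thm:goos}. Let $k$
bound the width of its unambiguous DNF and let $\kappa$ be the least width of a
CNF for $F$. We choose $C$ so large that $\kappa-1\ge17k/\delta$. There is a
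point $z$ with $F(z)=0$ such that one has to fix at least $\kappa$ coordinates
of $z$ to force the value $0$. Otherwise $F$ would have a CNF of smaller width.
By negating some variables, we may assume $z=0$. The terms of the DNF define
disjoint subcubes of measure at least $2^{-k}$, so there are at most $2^k$ of
them.

\emph{A large matrix.}
Let $\mathbb{F}$ be a field of characteristic $2$ with $q\ge2m$ elements and
let $\Omega=(\mathbb{F}^8)^m$. For $\xi,\eta\in\Omega$, define
$G(\xi,\eta)\in\{0,1\}^m$ by putting $G(\xi,\eta)_i=1$ if and only if
$\langle\xi_i,\eta_i\rangle=1$, where $\langle\cdot,\cdot\rangle$ is the
standard bilinear form on $\mathbb{F}^8$. Let $A_0[\xi,\eta]=F(G(\xi,\eta))$
and $H_0=G^{-1}(0)$. All entries in $H_0$ are zero. Let $\mu$ be the uniform
measure on $\Omega\times\Omega$. Each coordinate of $G$ equals $1$ with
probability at most $1/q$, so $\mu(H_0)\ge1/2$.

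Take a term of the DNF and fix the pairs $(\xi_i,\eta_i)$ at its coordinates so
that the term is satisfied. This defines a rectangle. By unambiguity, the
collection $\mathcal{R}$ of all these rectangles partitions the ones of $A_0$.
Its size is at most $2^kq^{16k}\le r$, where $r=q^{17k}$.

\emph{Zero rectangles contain little of $H_0$.}
We prove that every zero rectangle $X\times Y$ of $A_0$ satisfies
\begin{equation}\label{eq:small}
\mu\bigl((X\times Y)\cap H_0\bigr)\le q^{-2\kappa}.
\end{equation}
The argument is a variant of the one in~\cite{GLMWZ16}. Assume that
$W=(X\times Y)\cap H_0$ is non-empty and let $(\xi,\eta)$ be uniform on $W$.
Choose an inclusion-maximal set $I\subseteq\{1,\dots,m\}$ such that some value
of $(\xi_I,\eta_I)$ has probability at least $q^{-14|I|}$. The empty set has
this property, so $I$ exists. The same value has $\mu$-measure $q^{-16|I|}$,
which gives $\mu(W)\le q^{-2|I|}$. It remains to show $|I|\ge\kappa$.

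Condition on the chosen value. For every $J$ disjoint from $I$, maximality
implies that each value of $(\xi_J,\eta_J)$ now has probability at most
$q^{-14|J|}$. Hence each value of $\xi_J$, and each value of $\eta_J$, has
probability at most $q^{-6|J|}$. Let $\xi'$ and $\eta'$ be \emph{independent}
random elements with the conditional distributions of $\xi$ and $\eta$. We
always have $(\xi',\eta')\in X\times Y$ and $G(\xi',\eta')_I=0$.

Let $\chi$ be a non-trivial additive character of $\mathbb{F}$, and let
$\lambda=(\lambda_i)_{i\notin I}$ be a non-zero vector over $\mathbb{F}$ with
support $J$. The matrix with the entries
$\chi(\sum_{i\in J}\lambda_i\langle\xi_i,\eta_i\rangle)$, indexed by $\xi_J$
and $\eta_J$, is a Hadamard matrix of order $q^{8|J|}$. Its spectral norm is
$q^{4|J|}$. The probability vectors of $\xi'_J$ and $\eta'_J$ have Euclidean
norm at most $q^{-3|J|}$. Therefore
\[
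\Bigl|\,\mathbb{E}\,\chi\Bigl(\sum_{i\in J}\lambda_i
\langle\xi'_i,\eta'_i\rangle\Bigr)\Bigr|\le q^{-2|J|}.
\]
The sum of these bounds over all non-zero $\lambda$ is at most
$(1+1/q)^m-1\le\exp(1/2)-1<1$. By Fourier inversion, the vector
$(\langle\xi'_i,\eta'_i\rangle)_{i\notin I}$ takes every possible value with
positive probability. Since $X\times Y$ is a zero rectangle, $F$ vanishes at
every point that is zero on $I$. Thus $|I|\ge\kappa$ and~\eqref{eq:small}
follows.

\emph{Sampling.}
Let $N=q^\kappa/2$. Then $N\ge q^{\kappa-1}$, so $r\le N^\delta$, and $N$ grows
with $C$. Choose $\xi^1,\dots,\xi^N,\eta^1,\dots,\eta^N\in\Omega$ uniformly and
independently. Put $A[a,b]=A_0[\xi^a,\eta^b]$ and
$H=\{(a,b):(\xi^a,\eta^b)\in H_0\}$. Property (i) is inherited from $A_0$.
Since $\mathbb{E}|H|\ge N^2/2$ and $|H|\le N^2$, we have $|H|\ge N^2/4$ with
probability at least $1/3$.

For $\mathcal{S}\subseteq\mathcal{R}$, let $X_{\mathcal{S}}$ be the set of the
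rows of $A_0$ that meet no rectangle in $\mathcal{S}$, and let
$Y_{\mathcal{S}}$ be the set of the columns that meet no rectangle outside
$\mathcal{S}$. Then $X_{\mathcal{S}}\times Y_{\mathcal{S}}$ is a zero
rectangle. Every zero rectangle $X\times Y$ is contained in one of this form,
namely for $\mathcal{S}$ consisting of the rectangles not met by any row in
$X$. Fix $\mathcal{S}$ and $r$ positions $(a,b)$ in pairwise different rows and
pairwise different columns. The corresponding pairs $(\xi^a,\eta^b)$ are
independent. By~\eqref{eq:small}, they all lie in
$(X_{\mathcal{S}}\times Y_{\mathcal{S}})\cap H_0$ with probability at most
$q^{-2\kappa r}$. The union bound over $\mathcal{S}$ and the positions gives
$2^rN^{2r}q^{-2\kappa r}=2^{-r}<1/3$.

Hence there is a choice for which $|H|\ge N^2/4$ and no zero rectangle of $A$
contains $r$ entries of $H$ in pairwise different rows and columns. Property
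(ii) follows by K\H{o}nig's theorem.
\end{proof}

\subsection{A Nearly Quadratic Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:pc}(b)]
Take $A$, $H$, $N$, and $r$ from Lemma~\ref{lem:matrix}, and let
$X_j\times Y_j$ be the non-empty rectangles that partition the ones of $A$. We
use boolean variables $y_a$ for the rows and $x_b$ for the columns. Define
gates $c_j=\bigwedge_{b\in Y_j}x_b$, $f_{N+1}=\bigwedge_{b=1}^Nx_b$, and
\[
f_a=\Bigl(y_a\wedge\bigwedge_{j:\,a\in X_j}c_j\Bigr)\vee(\neg y_a\wedge f_{a+1})
\qquad(a=1,\dots,N).
\]
For a fixed $a$, the sets $Y_j$ with $a\in X_j$ partition $\{b:A[a,b]=1\}$. So
the circuit with the root $f=f_1$ is a DNNF, and it has $N\le e=O(rN)$ edges.
If $a$ is the least index with $y_a=1$, then $f$ requires exactly that $x_b=1$
whenever $A[a,b]=1$. If there is no such index, then $f$ requires that all
$x_b$ are $1$.

Let $\varphi$ be an encoding of $f$ implementing domain consistency. Consider
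the partial assignments
\[
\gamma=\{\neg y_1,\dots,\neg y_N\},\qquad
\alpha_b=\{\neg y_a:A[a,b]=0\},\qquad
\beta_a=\gamma\setminus\{\neg y_a\}.
\]
Fix a model $\tau$ of $\varphi\wedge\gamma$. Every literal derived from
$\varphi$ and a subset of $\gamma$ is true in $\tau$, and no contradiction is
derived. Since $f\wedge\alpha_b\models x_b$, we have
$\varphi\wedge\alpha_b\vdash_1x_b$. If $A[a,b]=0$, then
$f\wedge\beta_a\not\models x_b$, so $\varphi\wedge\beta_a\nvdash_1x_b$.

With every literal $l$, associate the rectangle
\[
K(l)=\{a:\varphi\wedge\beta_a\nvdash_1l\}\times
\{b:\varphi\wedge\alpha_b\vdash_1l\}.
\]
It is a zero rectangle, because $A[a,b]=1$ implies $\alpha_b\subseteq\beta_a$.
Choose a set of rows $\Row(l)$ and a set of columns $\Col(l)$, each of size
less than $r$, that together cover $K(l)\cap H$. Then add $a$ to
$\Row(\neg y_a)$ for every $a$, and add $b$ to $\Col(x_b)$ for every $b$. All
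the sets now have size at most $r$.

Call an ordered pair of literals $(l,l')$ a \emph{link} if some clause of
$\varphi$ contains $\neg l$ and $l'$, the literal $l$ is true in $\tau$, and
$l'$ is the only literal of the clause that is true in $\tau$. A link is
determined by a clause and the occurrence of $\neg l$ in it. Hence there are at
most $\|\varphi\|$ links.

Let $(a,b)\in H$ and trace a derivation of $x_b$ from $\varphi\wedge\alpha_b$
backwards. The literal $x_b$ cannot be derived from $\varphi\wedge\beta_a$. If
a literal with this property was obtained from a clause, then one of the
literals used to obtain it has this property too. The only element of
$\alpha_b$ that can have this property is $\neg y_a$. We thus get a sequence
$\neg y_a=l_0,l_1,\dots,l_t=x_b$ with $t\ge1$ in which consecutive literals
form links and $(a,b)\in K(l_i)$ for every $i$. Let $i\ge1$ be the least index
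with $b\in\Col(l_i)$. Then $a\in\Row(l_{i-1})$. For $i=1$ this holds by the
addition made above. For $i>1$ it holds because $(a,b)\in K(l_{i-1})\cap H$ is
not covered by $\Col(l_{i-1})$.

We have shown that the sets $\Row(l)\times\Col(l')$, where $(l,l')$ is a link,
cover $H$. It follows that
\[
\|\varphi\|\ge\frac{N^2}{4r^2}\ge\frac{N^{2-2\delta}}{4}.
\]
Since $e=O(N^{1+\delta})$, this is at least $e^{2-\varepsilon}$ if $\delta$ is
small enough and $N$ is large enough.
\end{proof}

\begin{remark}
All $\vee$-gates in this proof are decision gates, so the bound holds already
for decision-DNNFs. The proof also applies to the direct encoding, with
$\dv{y_a=0}$ and $\dv{x_b=1}$ in place of $\neg y_a$ and $x_b$. In particular,
the encoding $\psi$ from Theorem~\ref{thm:main} does not implement domain
consistency in general.
\end{remark}

\section{Conclusion and Open Problems}
\label{sec:conclusion}

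For boolean DNNFs with $e$ edges, URC encodings of length $O(e\log^2e)$ always
exist, while the worst-case length of PC encodings lies between $e^{2-o(1)}$
and $O(e^2)$. The first bound holds also for weakly decomposable circuits. We
made no attempt to optimize the constants, and our results are asymptotic. Two
questions remain open.

\bigskip
\noindent\textbf{Question 1.} Does every boolean DNNF with $e$ edges have a URC
encoding of length $O(e\log e)$, or even $O(e)$?

\bigskip
Theorem~\ref{thm:pc}(b) gives a nearly quadratic lower bound on the number of
clauses if their size is bounded. It does not exclude encodings with few long
clauses.

\bigskip
\noindent\textbf{Question 2.} Does every boolean DNNF with $e$ edges have a PC
encoding with $e^{1+o(1)}$ clauses of unrestricted size?

\end{document}
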